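\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\bdry}{\operatorname{bdry}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence of the Circumcentered-Reflection Method on Closed Convex Cones Ends at Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

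\begin{document}
\maketitle

\begin{abstract}
On a pair of closed convex cones, the Circumcentered-Reflection Method (CRM) is defined everywhere, its steps are square summable, and all its cluster points are feasible. We ask whether it converges, and show that the answer depends on the dimension. In $\R^3$, CRM converges for any two closed convex cones and any starting point. In $\R^n$ with $n\ge4$, it can fail to converge even for the Lorentz cone and a proper subcone of it. Every nonempty compact connected subset of $\R^{n-3}$ is homeomorphic to the cluster set of a CRM sequence in $\R^n$, and for suitable proper cones convergence fails on an open set of starting points. Finally, we construct a proper cone in $\R^6$ and a subspace meeting its interior for which a CRM sequence accumulates on a whole circle. Thus the known convergence theorem for a convex set and a subspace, which assumes a start in the subspace, does not extend to starts arbitrarily close to a solution, even for cones.
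\end{abstract}

\section{Introduction}

The Circumcentered-Reflection Method (CRM) looks for a common point of two sets $A$ and $B$. It reflects the current point in $A$, reflects the result in $B$, and moves to the circumcenter of the three points. Behling, Bello-Cruz and Santos introduced it for two subspaces, where it converges linearly \cite{BCS2018}, and Bauschke, Ouyang and Wang extended the theory to isometries \cite{BOW}. For a closed convex set and an affine subspace that meets it, CRM converges provided it is started in the subspace \cite[Theorem 1]{BCS2021}. For two general convex sets the circumcenter need not exist and the iterates may diverge; see \cite{ACT,BBIS}. For this reason, work on general convex sets either passes to a product space \cite{BCS2021} or modifies the iteration by a centralization step \cite{BBIS,Bello,GBH}.

Much less is known about the unmodified method outside these settings. Ouyang proved finite convergence results for hyperplanes and half-spaces \cite{Ouyang}. Liao \cite{Liao} used the fact that reflections in cones preserve the norm to show that CRM terminates within three steps for two closed convex cones in $\R^2$. The same paper studies a zone of finite convergence for proper polyhedral cones in $\R^3$, and gives an example in $\R^3$ where the sequence converges without terminating. To our knowledge, it has not been asked whether CRM on cones must converge once finite termination is lost.

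There are good reasons to expect that it must. On cones the circumcenter always exists, the norms of the iterates do not increase, the steps are square summable, and every cluster point is a solution (Proposition~\ref{prop:cluster}). Undefined steps, unbounded sequences and cycles are therefore all excluded. Moreover, alternating projections and the Douglas--Rachford method converge for any two closed convex cones in $\R^n$.

In this paper we prove that CRM converges for all pairs of closed convex cones in $\R^n$ and all starting points if and only if $n\le3$ (Corollary~\ref{cor:threshold}). The positive part, Theorem~\ref{thm:R3}, needs no polyhedrality, pointedness or constraint qualification. The negative part already holds when $A$ is the Lorentz cone and $B\subseteq A$ has interior points, so that a single projection onto $B$ would solve the problem. The cluster set can be prescribed (Theorem~\ref{thm:Rn}), and for suitable cones the failure survives small changes of the starting point (Theorem~\ref{thm:open}). By a different mechanism, CRM can also fail to converge for a proper cone and a subspace through its interior (Theorem~\ref{thm:subspace}).

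Both constructions use a curve that spirals towards its limit set. This device is classical for gradient flows (see \cite{AMA}), and Bauschke and Noll used it to produce continua of cluster points for alternating projections and the Douglas--Rachford method on \emph{nonconvex} sets \cite{BN1,BN2}. Building a convex cone along a very slowly traversed curve, as we do in Section~\ref{sec:sub}, is an idea from Hundal's infinite-dimensional counterexample for alternating projections \cite{Hundal}. Here the sets are convex and the dimension is finite.

The paper is organized as follows. Section~\ref{sec:pre} fixes notation and records what holds in every dimension. Section~\ref{sec:R3} proves convergence in $\R^3$. Section~\ref{sec:Rn} contains the counterexamples in dimension four and higher, and Section~\ref{sec:sub} treats a cone and a subspace.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and auxiliary results}

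We write $\Sp^{n-1}$ for the unit sphere of $\R^n$. All cones contain the origin. A closed convex cone $C$ is \emph{solid} if $\inte C\ne\varnothing$, and \emph{proper} if it is solid and $C\cap(-C)=\{0\}$. The \emph{Lorentz cone} in $\R^n$ is
\[L\coloneqq\{(w,t)\in\R^{n-1}\times\R \mid \|w\|\le t\}.\]

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$ and let $R_C\coloneqq2P_C-\mathrm{Id}$. The map $P_C$ is nonexpansive, and by \cite[Theorem 3.16]{BC},
\begin{equation}\label{eq:proj}
p=P_C(x)\iff p\in C\ \text{ and }\ \ip{x-p}{z-p}\le0\ \text{ for all } z\in C.
\end{equation}
If $C$ is a cone, taking $z=0$ and $z=2p$ gives $\ip{x-p}{p}=0$. Hence $\|R_C(x)\|=\|x\|$; see \cite[Corollary 5]{Liao}.

The \emph{cluster set} of a sequence is the set of limits of its convergent subsequences. We use Ostrowski's theorem \cite{Ostrowski}: a bounded sequence in $\R^n$ with $x_{k+1}-x_k\to0$ has a nonempty, compact and connected cluster set.

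\subsection{Circumcentered-reflection method (CRM)}

The \emph{circumcenter} $C(x,y,z)$ is the point of $\aff\{x,y,z\}$ equidistant from $x,y,z$. It is unique when it exists. If $\{x,y,z\}$ consists of two points, it is their midpoint.

\begin{definition}
The \emph{circumcentered-reflection operator} of an ordered pair $(A,B)$ of nonempty closed convex sets is
\[C_T(x)\coloneqq C\big(x,R_A(x),R_B(R_A(x))\big).\]
A \emph{CRM sequence} is a sequence with $x_{k+1}=C_T(x_k)$ for all $k\ge0$.
\end{definition}

To a point $x$ we associate
\begin{equation}\label{eq:data}
p=P_A(x),\quad u=x-p,\quad y=R_A(x),\quad q=P_B(y),\quad v=y-q.
\end{equation}
For $x=x_k$ these are written $p_k,u_k,y_k,q_k,v_k$. Note that $p-q=u+v$. The next lemma is the conic counterpart of a formula known for isometries \cite[Theorem 3.3]{BOW}.

\begin{lemma}\label{lem:formula}
Let $A,B\subseteq\R^n$ be closed convex cones. Then $C_T(x)$ exists for every $x$, and
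\[C_T(x)=P_{\{u,v\}^\perp}(x).\]
In particular, $C_T$ is positively homogeneous. If $u$ and $v$ are linearly dependent, then $C_T(x)\in\{P_A(x),P_B(x)\}$.
\end{lemma}

\begin{proof}
The points $x$, $y=x-2u$ and $z=R_B(y)=y-2v$ have the same norm. By Pythagoras' theorem they are equidistant from the projection of the origin onto their affine hull $x+\spn\{u,v\}$. This projection is $P_{\{u,v\}^\perp}(x)$.

If $u,v$ are dependent, the three points lie on a line and on a sphere, so two of them coincide. If $x=y$, then $C_T(x)=(y+z)/2=P_B(x)$. Otherwise $z\in\{x,y\}$ and $C_T(x)=(x+y)/2=P_A(x)$.
\end{proof}

\begin{proposition}\label{prop:cluster}
Let $(x_k)$ be a CRM sequence for closed convex cones $A,B\subseteq\R^n$. Then $\sum_k\|x_{k+1}-x_k\|^2\le\|x_0\|^2$ and $u_k,v_k\to0$. The cluster set is a nonempty compact connected subset of $A\cap B$ on which the norm is constant.
\end{proposition}

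\begin{proof}
Lemma~\ref{lem:formula} gives $\|x_k\|^2=\|x_{k+1}\|^2+\|x_{k+1}-x_k\|^2$. This proves the bound on the sum and the convergence of $\|x_k\|$. The vectors $2u_k$ and $2v_k$ are chords of a sphere of radius $\|x_{k+1}-x_k\|$, so they tend to zero. Hence $x_k-p_k\to0$ and $x_k-q_k\to0$, and all cluster points lie in $A\cap B$. The rest is Ostrowski's theorem.
\end{proof}

\section{Convergence of CRM on closed convex cones in $\R^3$}\label{sec:R3}

The proof plays two facts against each other. A nonconvergent sequence must take steps with independent $u_k,v_k$ near each of its cluster points. In $\R^3$, however, its cluster set would contain an arc along which the boundaries of the cones coincide, and this rules out such steps near a suitable point of the arc.

\begin{lemma}\label{lem:indep}
Let $(x_k)$ be a nonconvergent CRM sequence for closed convex cones $A,B\subseteq\R^n$, and let $x^*$ be a cluster point. Then some subsequence converges to $x^*$ and has $u_k,v_k$ linearly independent for all its indices. Along it, $p_k\in\bdry A$ and $q_k\in\bdry B$ also converge to $x^*$. In particular, $x^*\in\bdry A\cap\bdry B$.
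\end{lemma}

\begin{proof}
Suppose there is no such subsequence. By Lemma~\ref{lem:formula} there are $r>0$ and $k_0$ such that $x_{k+1}\in\{P_A(x_k),P_B(x_k)\}$ whenever $k\ge k_0$ and $\|x_k-x^*\|\le r$. Since $x^*\in A\cap B$, such a step does not increase the distance to $x^*$. The sequence comes within distance $r$ of $x^*$ at some index beyond $k_0$, and from then on $\|x_k-x^*\|$ is nonincreasing. As $x^*$ is a cluster point, $x_k\to x^*$, a contradiction. The remaining claims hold because $u_k,v_k$ are nonzero along the subsequence and tend to zero.
\end{proof}

\begin{lemma}\label{lem:circle}
Let $C\ne\R^3$ be a solid closed convex cone in $\R^3$. Then $\Sigma_C\coloneqq\bdry C\cap\Sp^2$ is homeomorphic to a circle. The points at which $C$ has a unique unit outer normal are dense in $\Sigma_C$.
\end{lemma}

\begin{proof}
Take a unit vector $e\in\inte C$. Then $-e\notin C$, so $f(w)\coloneqq\min\{t\mid w+te\in C\}$ is a finite sublinear function on the plane $e^\perp$. Its epigraph is $C$ and its graph is $\bdry C$. Normalizing $w+f(w)e$ therefore maps the unit circle of $e^\perp$ homeomorphically onto $\Sigma_C$. The convex function $f$ is differentiable almost everywhere, and so, by homogeneity, on a dense set of rays.
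\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{thm:R3}
Let $A,B\subseteq\R^3$ be closed convex cones. For every $x_0\in\R^3$, the CRM sequence converges to a point of $A\cap B$.
\end{theorem}

\begin{proof}
Put $D=A\cap B$ and let $\Omega$ be the cluster set. By Proposition~\ref{prop:cluster} it suffices to show that $\Omega$ is a single point. Suppose it is not. After scaling, $\Omega$ is a compact connected subset of $D\cap\Sp^2$ with more than one point. By Lemma~\ref{lem:indep},
\[\Omega\subseteq\bdry A\cap\bdry B\subseteq\bdry D.\]

\begin{enumerate}[(i)]
\item Suppose that $D$ is solid. Lemma~\ref{lem:circle} applies to $A$, $B$ and $D$. In each of the circles $\Sigma_A,\Sigma_B,\Sigma_D$, the set $\Omega$ is a nondegenerate arc or the whole circle. Hence all but finitely many points of $\Omega$ are interior to $\Omega$ relative to all three circles. Among these we can choose a point $x^*$ at which $D$ has a unique unit outer normal $\nu$.

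Consider large indices in the subsequence given by Lemma~\ref{lem:indep}. The points $p_k/\|p_k\|\in\Sigma_A$ and $q_k/\|q_k\|\in\Sigma_B$ are close to $x^*$, so they belong to $\Omega$. Thus $p_k,q_k\in D$. By \eqref{eq:proj}, $u_k$ and $v_k$ are outer normals to $D$ at $p_k$ and $q_k$. Every cluster point of $u_k/\|u_k\|$ or of $v_k/\|v_k\|$ is then a unit outer normal to $D$ at $x^*$. So both converge to $\nu$, and eventually $\ip{u_k}{v_k}>0$. On the other hand, $p_k\in B$ and \eqref{eq:proj} give
\[0\ge\ip{v_k}{p_k-q_k}=\ip{v_k}{u_k}+\|v_k\|^2,\]
a contradiction.

\item Suppose that $D$ is not solid, so that it lies in a plane $H$. Then $\Omega$ contains an open arc of the great circle $H\cap\Sp^2$. Take $x^*$ in this arc. The cone $D$ contains a relatively open disc $\Delta\subseteq H$ centered at $x^*$. A supporting plane of $A$ at the boundary point $x^*$ must contain $\Delta$, so $A$ lies on one side of $H$. If $A\not\subseteq H$, the convex hull of $\Delta$ and a point of $A\setminus H$ contains a half-ball centered at $x^*$. Therefore either $A\subseteq H$, or $A$ coincides near $x^*$ with a half-space bounded by $H$.

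In both cases the boundary points of $A$ near $x^*$ lie in $\Delta$. Along the subsequence of Lemma~\ref{lem:indep} we thus eventually have $p_k\in\Delta\subseteq A$, which forces $u_k\perp H$. The same argument for $B$ gives $v_k\perp H$. This contradicts the independence of $u_k$ and $v_k$.\qedhere
\end{enumerate}
\end{proof}

\section{Nonconvergence of CRM on proper cones in $\R^n$, $n\ge4$}\label{sec:Rn}

Throughout this section $n\ge4$. The section of $L$ at height one is a ball with boundary $\Sp^{n-2}$. We will cut small caps off this ball along a zigzag path, so that each cut sends CRM to the next one. The \emph{equator} of $\Sp^{n-2}$ is the set of its points with last coordinate zero.

\subsection{Zigzags in $\Sp^{n-2}$}

Let $\chi(m)=1$ for odd integers $m$ and $\chi(m)=0$ for even ones. The following definition describes sequences that look, at a slowly varying scale, like the planar points $(k,(-1)^k/2)$.

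\begin{definition}
A sequence $(\omega_k)$ in $\Sp^{n-2}$ is a \emph{zigzag} with scales $h_k>0$ if:
\begin{enumerate}[(Z1)]
\item $\sum_kh_k^2<\infty$ and $h_{k+1}/h_k\to1$;
\item for each integer $m$, $\|\omega_{k+m}-\omega_k\|^2/h_k^2\to m^2+\chi(m)$ as $k\to\infty$;
\item along any sequence of pairs $(j,k)$ with $j,k\to\infty$ and $\|\omega_j-\omega_k\|=O(h_j+h_k)$, the difference $j-k$ is bounded.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:zigzag}
Every compact connected subset $\Gamma$ of the equator with more than one point is the cluster set of a zigzag.
\end{lemma}

\begin{proof}
The open $1/i$-neighborhood of $\Gamma$ in the equator is path connected. Hence there is a smooth path $\beta$ in the equator, defined on $[1,\infty)$, which on each interval $[i,i+1]$ stays in that neighborhood and passes within $1/i$ of every point of $\Gamma$. Let $e$ be the north pole. The curve $t\mapsto\cos(1/t)\beta(t)+\sin(1/t)e$ is regular and has strictly decreasing last coordinate. Its limit set is $\Gamma$, so it has infinite length. Let $\gamma:[0,\infty)\to\Sp^{n-2}$ be its arc-length parametrization. Since $n-1\ge3$, there is a continuous unit vector field $\nu(s)$ orthogonal to $\gamma(s)$ and $\gamma'(s)$.

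By uniform continuity on compact intervals, there is a positive nonincreasing function $\rho\le1$ with
\begin{equation}\label{eq:rho}
\|\gamma'(t)-\gamma'(s)\|+\|\nu(t)-\nu(s)\|\le\frac1{1+s}\qquad\text{if }|t-s|\le\rho(s).
\end{equation}
Because the last coordinate of $\gamma$ is strictly decreasing, there is a positive nonincreasing function $d\le\rho$ with
\begin{equation}\label{eq:d}
\|\gamma(t)-\gamma(s)\|\ge d(s)\qquad\text{if }|t-s|\ge\rho(s).
\end{equation}
Set $s_0=0$ and
\[h_k=\int_{s_k}^\infty \exp(-t)\,d(t)\,\mathrm{d}t,\qquad s_{k+1}=s_k+h_k,\]
\[\omega_k=\cos(h_k/2)\,\gamma(s_k)+(-1)^k\sin(h_k/2)\,\nu(s_k).\]
Then $s_k\to\infty$, $h_k\le \exp(-s_k)d(s_k)$ and $0\le h_k-h_{k+1}\le \exp(-s_k)h_k$. Also $\sum h_k^2\le\sum \exp(-s_k)(s_{k+1}-s_k)<\infty$. This proves (Z1) and shows that $(\omega_k)$ has cluster set $\Gamma$.

For fixed $m$ we have $s_{k+m}-s_k=(m+o(1))h_k=o(\rho(s_k))$. So \eqref{eq:rho} gives
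\[\omega_{k+m}-\omega_k=h_k\big(m\gamma'(s_k)-(-1)^k\chi(m)\nu(s_k)\big)+o(h_k),\]
which is (Z2).

In (Z3) we may assume $j>k$, so that $h_j\le h_k$. Then $\|\gamma(s_j)-\gamma(s_k)\|=O(h_k)=o(d(s_k))$, and \eqref{eq:d} eventually gives $s_j-s_k<\rho(s_k)$. By \eqref{eq:rho}, $s_j-s_k\le2\|\gamma(s_j)-\gamma(s_k)\|=O(h_k)$. Since $(s_{k+m}-s_k)/h_k\to m$ for each $m$, the difference $j-k$ is bounded.
\end{proof}

\subsection{From $\Sp^{n-2}$ to $\R^n$}

Fix a zigzag and consider only large $k$. Write
\[\omega_{k+1}=\cos\delta_k\,\omega_k+\sin\delta_k\,\tau_k,\]
where $0<\delta_k<\pi/2$ and $\tau_k$ is a unit vector orthogonal to $\omega_k$. Then $\delta_k^2/h_k^2\to2$ and $\delta_k\tau_k=\omega_{k+1}-\omega_k+O(\delta_k^2)$. Applying (Z2) to the three sides of the triangle $\omega_k,\omega_{k+1},\omega_{k+m}$, we get for fixed $m$
\begin{equation}\label{eq:limits}
\frac{1-\ip{\omega_k}{\omega_{k+m}}}{\delta_k^2}\to\frac{m^2+\chi(m)}4,\qquad
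\frac{\ip{\tau_k}{\omega_{k+m}}}{\delta_k}\to\frac{m+\chi(m)}2.
\end{equation}
In $\R^{n-1}\times\R$ define
\begin{align*}
X_k&=(\omega_k,\cos\delta_{k-1}), & a_k&=(\omega_k,-1),\\
Y_k&=(\cos\delta_{k-1}\,\omega_k,1), & b_k&=a_k+\tfrac34\delta_k(-\tau_k,\tan\delta_k).
\end{align*}
Up to positive factors, $X_k$ will be the iterate, $Y_k$ its first reflection, and $a_k,b_k$ the two normals. We have
\begin{equation}\label{eq:violate}
\ip{b_k}{Y_k}=\cos\delta_{k-1}-1+\tfrac34\delta_k\tan\delta_k=\big(\tfrac14+o(1)\big)\delta_k^2>0.
\end{equation}
Let $Q_k$ be the projection of $Y_k$ onto the hyperplane $b_k^\perp$. Since $b_k=a_k+O(\delta_k)$ and $\|a_k\|^2=2$, we have $Q_k=Y_k-\frac18\delta_k^2a_k+o(\delta_k^2)$. Thus $Q_k$ is a positive multiple of $(w_k,1)$, where
\begin{equation}\label{eq:w}
w_k=\big(1-\tfrac34\delta_k^2\big)\omega_k+o(\delta_k^2).
\end{equation}
In particular $\|w_k\|<1$, that is, $Q_k\in\inte L$. Finally, put
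\[f_k(w)\coloneqq\ip{b_k}{(w,1)}=\ip{\omega_k}{w}-1+\tfrac34\delta_k\big(\tan\delta_k-\ip{\tau_k}{w}\big).\]
The key point is that no cut removes the point $Q_j$ belonging to another cut.

\begin{lemma}\label{lem:cuts}
For all sufficiently large $N$, the following hold for $j,k\ge N$.
\begin{enumerate}[(i)]
\item If $\|w\|\le1$ and $f_k(w)\ge0$, then $\|w-\omega_k\|\le3\delta_k\le\frac12$.
\item If $j\ne k$, then $f_k(w_j)<0$.
\item If $j\ne k$, then $\|\omega_j-\omega_k\|\ge h_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\|w\|\le1$ we have $\ip{\omega_k}{w}-1\le-\frac12\|w-\omega_k\|^2$ and $|\ip{\tau_k}{w}|\le\|w-\omega_k\|$. With $t=\|w-\omega_k\|/\delta_k$, the inequality $f_k(w)\ge0$ gives $t^2/2\le\frac34(t+\delta_k^{-1}\tan\delta_k)$. For large $k$ this implies $t\le3$.

(ii) Otherwise there are pairs $j\ne k$, with both indices tending to infinity, such that $f_k(w_j)\ge0$. By (i) and \eqref{eq:w}, $\|\omega_j-\omega_k\|=O(h_j+h_k)$. By (Z3) we may pass to a subsequence on which $j-k$ equals a constant $m\ne0$. Then \eqref{eq:limits} and \eqref{eq:w} give
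\[\frac{f_k(w_j)}{\delta_k^2}\to-\frac34-\frac{m^2+\chi(m)}4+\frac34\Big(1-\frac{m+\chi(m)}2\Big)=-\frac{2m^2+3m+5\chi(m)}8.\]
The last numerator equals $4$ for $m=-1$. For every other nonzero integer it is at least $m(2m+3)>0$. So the limit is negative, a contradiction.

(iii) This follows in the same way from (Z3) and (Z2), since $m^2+\chi(m)\ge2$ for $m\ne0$.
\end{proof}

\begin{theorem}\label{thm:Rn}
Let $n\ge4$, and let $\Gamma$ be a compact connected subset of the equator of $\Sp^{n-2}$ with more than one point. There are a proper cone $B\subseteq L$ and a point $x_0\in\R^n$ such that the CRM sequence for $(L,B)$ starting at $x_0$ has cluster set $\Gamma\times\{1\}$.
\end{theorem}

\begin{proof}
Take a zigzag with cluster set $\Gamma$, take $N$ so large that all the preceding statements hold from index $N$ on, and set
\[B\coloneqq L\cap\bigcap_{k\ge N}\{x\mid\ip{b_k}{x}\le0\}.\]
By Lemma~\ref{lem:cuts}(i), $B$ contains $(w,1)$ whenever $\|w\|<\frac12$. So $B$ is proper. We prove the claim for $(A,B)$, where $A$ is any closed convex cone with
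\begin{equation}\label{eq:sandwich}
L\subseteq A\subseteq\bigcap_{k\ge N}\{x\mid\ip{a_k}{x}\le0\}.
\end{equation}
The cone $A=L$ is one of these.

Let $k\ge N$. The midpoint of $X_k$ and $Y_k$ is a positive multiple of $(\omega_k,1)$, so it lies in $L\cap a_k^\perp$. Also $X_k-Y_k=(1-\cos\delta_{k-1})a_k$. By \eqref{eq:proj}, $R_A(X_k)=Y_k$. Next, by \eqref{eq:violate}, $Q_k$ is the projection of $Y_k$ onto a half-space containing $B$. By Lemma~\ref{lem:cuts}(ii), $Q_k\in B$, and therefore $P_B(Y_k)=Q_k$. Hence the vectors $u,v$ associated with $X_k$ are positive multiples of $a_k,b_k$.

The vectors $X_k,X_{k+1},a_k,b_k$ all lie in the three-dimensional space
\[E_k\coloneqq\spn\{\omega_k,\omega_{k+1}\}\times\R.\]
The vectors $a_k,b_k$ are independent, and both are orthogonal to
\[X_{k+1}=(\cos\delta_k\,\omega_k+\sin\delta_k\,\tau_k,\ \cos\delta_k).\]
By Lemma~\ref{lem:formula}, $C_T(X_k)$ is thus the projection of $X_k$ onto the line through $X_{k+1}$:
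\[C_T(X_k)=\lambda_kX_{k+1},\qquad\lambda_k=\frac{\cos\delta_k\,(1+\cos\delta_{k-1})}{1+\cos^2\delta_k}=1+O(\delta_k^2).\]
By (Z1), the product $\Lambda=\prod_{k\ge N}\lambda_k$ converges to a positive number. Let $x_0=X_N/\Lambda$. By homogeneity, $x_k$ equals $X_{N+k}$ times a factor tending to $1$. Its cluster set is $\Gamma\times\{1\}$.
\end{proof}

The equator is a sphere of dimension $n-3$, so it contains a homeomorphic copy of every compact subset of $\R^{n-3}$. One-point cluster sets occur trivially. Together with Proposition~\ref{prop:cluster}, this gives a complete topological description.

\begin{corollary}
A compact subset of a Euclidean space is homeomorphic to the cluster set of a CRM sequence for two closed convex cones in some $\R^n$ if and only if it is nonempty and connected.
\end{corollary}

\subsection{An open set of starting points}

\begin{theorem}\label{thm:open}
There are proper cones $B\subseteq A\subseteq\R^4$ and a nonempty open set $W\subseteq\R^4$ such that every CRM sequence for $(A,B)$ starting in $W$ has a circle as its cluster set.
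\end{theorem}

\begin{proof}
Take a zigzag in $\Sp^2$ whose cluster set is the whole equator. By (Z2), the spherical angle at $\omega_{k+1}$ between $\omega_k$ and $\omega_{k+2}$ tends to $\pi/2$. For each large $k$ divisible by $3$, rotate $\omega_k$ about $\omega_{k+1}$ so that this angle becomes exactly $\pi/2$. The point moves by $o(h_k)$, so (Z1)--(Z3) and the cluster set are preserved. Construct $B$ and $x_0$ from the new zigzag as in Theorem~\ref{thm:Rn}, with $N$ divisible by $3$. The proper cone
\[A\coloneqq\{(w,t)\mid\|w\|\le2t\}\cap\bigcap_{k\ge N}\{x\mid\ip{a_k}{x}\le0\}\]
satisfies \eqref{eq:sandwich}.

Fix $k\ge N$, and let $j\ge N$ be different from $k$. By Lemma~\ref{lem:cuts}(iii), $\ip{a_j}{(\omega_k,1)}\le-h_k^2/2$. Moreover $f_j(w_k)<0$, and $\limsup_{j}f_j(w_k)\le\|w_k\|-1<0$. The vectors $a_j,b_j$ are bounded. Hence $A$ coincides with the half-space $\{\ip{a_k}{\cdot}\le0\}$ near $P_A(X_k)$, and $B$ coincides with $\{\ip{b_k}{\cdot}\le0\}$ near $Q_k$. Consequently, near every positive multiple of $X_k$, the map $C_T$ is the orthogonal projection onto
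\[V_k\coloneqq\{a_k,b_k\}^\perp=\spn\{X_{k+1},e_k\},\]
where $e_k$ is a unit normal to $E_k$ in $\R^4$.

The right angle at $\omega_{N+1}$ means that $e_N\perp e_{N+1}$. Also $X_{N+1}\in E_{N+1}$. So $V_N\perp e_{N+1}$, and the projection onto $V_{N+1}$ maps $V_N$ into the line through $X_{N+2}$. For all $x$ near $x_0$, the point $C_T^2(x)$ is therefore a positive multiple of $X_{N+2}$. From there on, the sequence is a positive multiple of the one starting at $x_0$.
\end{proof}

\begin{corollary}\label{cor:threshold}
CRM converges for every pair of closed convex cones in $\R^n$ and every starting point if and only if $n\le3$. For each $n\ge4$ there are nested proper cones in $\R^n$ for which it fails to converge on a nonempty open set of starting points.
\end{corollary}

\begin{proof}
For $n\le3$, embed $\R^n$ in $\R^3$ and apply Theorem~\ref{thm:R3}. For $n\ge4$, take $A\times\R_+^{n-4}$ and $B\times\R_+^{n-4}$ with $A,B,W$ as in Theorem~\ref{thm:open}. For starting points in $W\times\inte\R_+^{n-4}$, the additional coordinates never change.
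\end{proof}

\section{Nonconvergence of CRM on a cone and a subspace in $\R^6$}\label{sec:sub}

We now let the first set be a cone $K$ and the second a linear subspace $U$. By \cite[Theorem 1]{BCS2021}, a CRM sequence for $(K,U)$ that starts in $U$ stays in $U$ and converges to a point of $K\cap U$. To obtain a nonconvergent sequence outside $U$, we take a cycle of CRM for a non-conic pair in the plane and let shrinking copies of it drift along a spiral in $U$. The notation of this section is independent of Section~\ref{sec:Rn}.

\subsection{A cycle in $\R^2$}

\begin{example}\label{ex:cycle}
Let $\kappa=\sqrt{3/65}$, so that $\frac15<\kappa<\frac14$, and consider the following data, with indices modulo $3$.
\[
\begin{array}{c|c|c|c|l}
i&T_i&y_i&p_i=(T_i+y_i)/2&\text{half-plane }H_i\\ \hline
0&(5,0)&\kappa(18,-1)&(\frac52+9\kappa,-\frac\kappa2)&(5-18\kappa)t_1+\kappa t_2\le5\\
1&(1,18)&(-7,4)&(-3,11)&4t_1+7t_2\le65\\
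2&(4,7)&(0,5)&(2,6)&2t_1+t_2\le10
\end{array}
\]
Then
\begin{equation}\label{eq:strict}
\ip{T_i-y_i}{p_j-p_i}<0\qquad(i\ne j),
\end{equation}
and for $A=H_0\cap H_1\cap H_2$ and $B=\{0\}\subseteq\inte A$ we have $C_T(T_i)=T_{i+1}$.
\end{example}

\begin{proof}
The boundary of $H_i$ passes through $p_i$ and has outer normal $T_i-y_i$. At the other two points $p_j$, the left-hand sides in the table take the values
\[
\begin{array}{lll}
i=0:& 65\kappa-15<5,& 10-30\kappa<5,\\
i=1:& 10+\frac{65}2\kappa<65,& 50<65,\\
i=2:& 5+\frac{35}2\kappa<10,& 5<10.
\end{array}
\]
This proves \eqref{eq:strict}, and so $R_A(T_i)=y_i$. Furthermore $y_i\perp T_{i+1}$ and $\|T_i-T_{i+1}\|^2=\|T_{i+1}\|^2+\|y_i\|^2$; the three identities read $340=325+15$, $130=65+65$ and $50=25+25$. Thus $T_{i+1}$ is equidistant from the three distinct points $T_i,y_i,-y_i$.
\end{proof}

The example shows in passing that \cite[Theorem 9]{Liao}, on polyhedral sets in $\R^2$, needs an extra hypothesis, such as convergence of the sequence. The result from which convergence is drawn there concerns the product-space reformulation. This does not affect the theorem on planar cones in \cite{Liao}.

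The next lemma recovers a reflected point from two prescribed consecutive iterates.

\begin{lemma}\label{lem:inverse}
Let $U=\R^m\times\{0\}\subseteq\R^m\times\R^2$, $x=(s,t)$ and $x^+=(s+d,t^+)$. Suppose that
\[\sigma\coloneqq\frac{\ip{t}{t^+}}{\ip{t^+-t}{t^+}}\]
is defined and nonzero, and that $b\in\R^2\setminus\{0\}$ satisfies
\[b\perp t^+,\qquad\|b\|^2=\|t\|^2-2\ip{t}{t^+}-\sigma(2+\sigma)\|d\|^2.\]
Put $y=(s-\sigma d,b)$. Then $x^+=C(x,y,R_U(y))$ and
\begin{equation}\label{eq:offset}
\Big\langle x-y,\frac{x+y}2\Big\rangle=\sigma\ip{x^+-x}{x^+}.
\end{equation}
\end{lemma}

\begin{proof}
Both $y$ and $R_U(y)=(s-\sigma d,-b)$ have squared distance
\[(1+\sigma)^2\|d\|^2+\|b\|^2+\|t^+\|^2=\|d\|^2+\|t-t^+\|^2=\|x-x^+\|^2\]
from $x^+$. Next,
\[x-y-\sigma(x^+-x)=\big(0,\ t-b-\sigma(t^+-t)\big).\]
By the choice of $\sigma$, the last component is orthogonal to $t^+$. So this vector is a multiple of $(0,b)=\frac12(y-R_U(y))$. It follows that $x^+\in\aff\{x,y,R_U(y)\}$ and that $\ip{x-y}{x^+}=\sigma\ip{x^+-x}{x^+}$. This is \eqref{eq:offset}, because $x^+$ is equidistant from $x$ and $y$.
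\end{proof}

For $(t,t^+)=(T_i,T_{i+1})$, the values of $\sigma$ are
\[\sigma_0=\tfrac1{64},\qquad\sigma_1=-2,\qquad\sigma_2=4,\]
and for $d=0$ we may take $b=y_i$. For each $i$ we choose the sign of $b$ by continuity from this value. Then $\sigma$ and $b$ are smooth functions of $(\|d\|^2,t,t^+)$ near $(0,T_i,T_{i+1})$. We extend them by scaling: multiplying $(d,t,t^+)$ by a positive number leaves $\sigma$ unchanged and multiplies $b$ by that number.

Since the $\sigma_i$ have both signs, we can lift the cycle to $\R\times\R^2$ so that all three normals have a positive first coordinate. For $\eta>0$ let
\[Z_i=(r_i,T_i),\qquad(r_0,r_1,r_2)=(0,\eta,-\eta),\qquad Z_3=Z_0.\]
Apply Lemma~\ref{lem:inverse} with $m=1$ to $(x,x^+)=(Z_i,Z_{i+1})$, and write $n_i=x-y$ and $\pi_i=(x+y)/2$. By \eqref{eq:strict} and continuity, we can fix $\eta$ so small that this is possible and
\begin{equation}\label{eq:strict3}
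\ip{n_i}{\pi_j-\pi_i}<0\qquad(i\ne j).
\end{equation}
The first coordinate of $n_i$ is $\alpha_i\coloneqq\sigma_i(r_{i+1}-r_i)>0$. With $g_i\coloneqq\ip{Z_{i+1}-Z_i}{Z_{i+1}}$, we have
\begin{equation}\label{eq:g}
\ip{n_i}{\pi_i}=\sigma_ig_i,\qquad G\coloneqq g_0+g_1+g_2=\frac12\sum_{i=0}^2\|Z_{i+1}-Z_i\|^2>0.
\end{equation}

\subsection{From $\R^2$ to $\R^6$}

Identify $\R^4$ with $U=\R^4\times\{0\}\subseteq\R^4\times\R^2$. For large real $\ell$ put
\[\gamma(\ell)=\big(\cos\ell\cos\tfrac1\ell,\ \sin\ell\cos\tfrac1\ell,\ \sin\tfrac1\ell\big),\qquad\varepsilon(\ell)=\exp(-\ell^3),\]
\[c(\ell)=\frac{(\gamma(\ell),1)}{\sqrt2},\qquad\nu(\ell)=\frac{(\gamma(\ell),-1)}{\sqrt2}.\]
Let $I=I_\ell:\R\times\R^2\to\R^6$ be the linear isometry $I_\ell(r,t)=(r\nu(\ell),t)$. The vectors $c$, $c'$ and the range of $I$ are mutually orthogonal. Moreover $\nu'=c'$ and $\|c'\|^2\to\frac12$.

Let $\cO_a$ be the class of smooth scalar or vector functions $f$, defined for large $\ell$, such that for each $j\ge0$ there is an $M$ with $f^{(j)}(\ell)=O(\ell^M\varepsilon(\ell)^a)$. In formulas, $\cO_a$ stands for a member of this class. The functions $c$, $\nu$ and $\|c'\|^{-2}$ belong to $\cO_0$. The following rules are consequences of the chain rule and Taylor's formula.
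\begin{itemize}
\item The class $\cO_a$ is closed under differentiation, $\cO_a\cO_{a'}\subseteq\cO_{a+a'}$, and $\varepsilon^{-1}\cO_a=\cO_{a-1}$.
\item If $F$ is smooth near a point $z$, $f\in z+\cO_1$ and $g\in\cO_a$ with $a\ge1$, then $F(f+g)-F(f)\in\cO_a$.
\item If $f\in\cO_a$ and $D\in\cO_{a'}$ with $a'\ge1$, then $f(\ell+D(\ell))=f+Df'+\cO_{a+2a'}$. This uses $\varepsilon(\ell+D(\ell))/\varepsilon(\ell)\to1$.
\end{itemize}

Let $D_0=0$, and let $D_1,D_2,D_3\in\cO_2$ be scalar functions to be chosen. Define
\begin{equation}\label{eq:X}
X_i=c+\varepsilon I(Z_i)+D_ic'\quad(i=0,1,2),\qquad X_3(\ell)=X_0(\ell+D_3(\ell)).
\end{equation}
The first formula then holds for $i=3$ up to a term in $\cO_3$. For $i=0,1,2$ put
\begin{equation}\label{eq:lambda}
\lambda_i\coloneqq1-\frac{\ip{X_{i+1}-X_i}{X_{i+1}}}{\|X_{i+1}\|^2}=1-g_i\varepsilon^2+\cO_3.
\end{equation}
Thus $\lambda_iX_{i+1}$ is the projection of $X_i$ onto the line through $X_{i+1}$.

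We apply Lemma~\ref{lem:inverse} with $m=4$ to $(x,x^+)=(X_i,\lambda_iX_{i+1})$. Here
\begin{equation}\label{eq:dstep}
d=\varepsilon(r_{i+1}-r_i)\nu+(D_{i+1}-D_i)c'-g_i\varepsilon^2c+\cO_3,
\end{equation}
and so
\begin{equation}\label{eq:triple}
\big(\|d\|^2/\varepsilon^2,\ t/\varepsilon,\ t^+/\varepsilon\big)=\big((r_{i+1}-r_i)^2,\ T_i,\ T_{i+1}\big)+\cO_2.
\end{equation}
Hence the lemma applies for large $\ell$, and $\sigma$ and $b/\varepsilon$ differ by $\cO_2$ from their values for $(Z_i,Z_{i+1})$. Let $Y_i$ be the resulting point $y$, and set
\begin{align}
N_i&\coloneqq\frac{X_i-Y_i}\varepsilon=I(n_i)+\sigma_i\frac{D_{i+1}-D_i}\varepsilon\,c'-\sigma_ig_i\varepsilon c+\cO_2,\label{eq:N}\\
Q_i&\coloneqq\frac{X_i+Y_i}2=c+\varepsilon I(\pi_i)+\cO_2.\label{eq:Q}
\end{align}
Since $\ip{x^+-x}{x^+}=0$, formula \eqref{eq:offset} gives the exact identity
\begin{equation}\label{eq:zero}
\ip{N_i}{Q_i}=0.
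\end{equation}
We want $N_i$ to be an outer normal at $Q_i$ to a convex cone. For this, $N_i$ has to be almost orthogonal to the curve $Q_i(\ell)$ as well. This requirement determines the drift.

\begin{lemma}\label{lem:tangent}
The functions $D_1,D_2,D_3\in\cO_2$ can be chosen so that $\ip{N_i}{Q_i'}\in\cO_3$ for $i=0,1,2$ and $D_3=(6G+o(1))\ell^2\varepsilon^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q} and $\nu'=c'$, we have $Q_i'=(1+\cO_1)c'+\varepsilon'I(\pi_i)+\cO_2$. With \eqref{eq:N} and \eqref{eq:g} this gives
\[E_i\coloneqq\ip{N_i}{Q_i'}=\sigma_i\Big(\frac{D_{i+1}-D_i}\varepsilon\|c'\|^2+g_i\varepsilon'\Big)+\cO_2.\]
First choose $D_{i+1}-D_i=-g_i\varepsilon\varepsilon'/\|c'\|^2$. Then $E_i\in\cO_2$ and $D_3=3G\ell^2\varepsilon^2/\|c'\|^2$.

We gain one more order by replacing $D_i$ with $D_i+\theta_i$, where $\theta_0=0$ and $\theta_1,\theta_2,\theta_3\in\cO_3$. Each $X_i$ changes by $\theta_ic'+\cO_4$; for $i=3$ this follows from $X_0'=c'+\cO_1$. Since $\ip{c'}{X_{i+1}}\in\cO_2$ and $X_{i+1}-X_i\in\cO_1$, the factor $\lambda_i$ changes by $\cO_4$. Hence $d$ changes by $(\theta_{i+1}-\theta_i)c'+\cO_4$, while $t^+$ changes by $\cO_4$ and $t$ does not change. By \eqref{eq:dstep}, $\ip{d}{c'}\in\cO_2$, so the triple \eqref{eq:triple} changes by $\cO_3$. The same then holds for $\sigma$ and $b/\varepsilon$.

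Consequently $Q_i$ and $Q_i'$ change by $\cO_3$, and $N_i$ changes by $\sigma_i(\theta_{i+1}-\theta_i)c'/\varepsilon+\cO_3$. The new value of $\ip{N_i}{Q_i'}$ is therefore
\[E_i+\sigma_i\frac{\theta_{i+1}-\theta_i}\varepsilon\|c'\|^2+\cO_3.\]
It lies in $\cO_3$ if we take $\theta_{i+1}-\theta_i=-\varepsilon E_i/(\sigma_i\|c'\|^2)$, which belongs to $\cO_3$. This correction does not affect the leading term of $D_3$.
\end{proof}

Fix these functions. For a large number $\ell_0$ define $\ell_{k+1}=\ell_k+D_3(\ell_k)$. Then $\ell_k$ increases to infinity, $\ell_{k+1}-\ell_k\to0$, and
\begin{equation}\label{eq:sum}
\sum_k\varepsilon(\ell_k)^2\le\frac1G\sum_k\frac{\ell_{k+1}-\ell_k}{\ell_k^2}<\infty.
\end{equation}

\begin{lemma}\label{lem:position}
If $\ell_0$ is sufficiently large, then $\ip{N_i(\ell)}{Q_j(\tilde\ell)}\le0$ for all $i,j\in\{0,1,2\}$ and all $\ell,\tilde\ell\in\{\ell_0,\ell_1,\dots\}$.
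\end{lemma}

\begin{proof}
Let $\mu=\min\{\ell,\tilde\ell\}$, $\varepsilon_*=\varepsilon(\mu)$ and $h=\tilde\ell-\ell$. All estimates below are uniform as $\mu\to\infty$. For $a\ge1$, a function in $\cO_a$ is $O(\varepsilon_*^{a-1/10})$ on $[\mu,\infty)$.

Suppose first that $|h|\ge\varepsilon_*^{1/3}$. By \eqref{eq:N} and \eqref{eq:Q},
\[\ip{N_i(\ell)}{Q_j(\tilde\ell)}=\alpha_i\ip{\nu(\ell)}{c(\tilde\ell)}+O(\varepsilon_*^{9/10})=-\frac{\alpha_i}4\|\gamma(\ell)-\gamma(\tilde\ell)\|^2+O(\varepsilon_*^{9/10}).\]
The third coordinate of $\gamma$ shows that $\|\gamma(\ell)-\gamma(\tilde\ell)\|\ge\varepsilon_*^{1/3}/(2\mu^2)$. So the inner product is negative.

Now suppose that $|h|<\varepsilon_*^{1/3}$. Then $\varepsilon(\ell)/\varepsilon_*\to1$. For $\xi$ between $\ell$ and $\tilde\ell$,
\[\ip{N_i(\ell)}{Q_j''(\xi)}=\frac{\alpha_i}2\ip{\gamma(\ell)}{\gamma''(\xi)}+o(1)=-\frac{\alpha_i}2+o(1).\]
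Taylor's formula yields
\begin{equation}\label{eq:taylor}
\ip{N_i(\ell)}{Q_j(\tilde\ell)}\le\ip{N_i(\ell)}{Q_j(\ell)}+h\ip{N_i(\ell)}{Q_j'(\ell)}-\frac{\alpha_i}8h^2.
\end{equation}
\begin{enumerate}[(i)]
\item Let $i\ne j$. By \eqref{eq:N}--\eqref{eq:zero}, the first term on the right is $(\ip{n_i}{\pi_j-\pi_i}+o(1))\varepsilon_*$. Since $\ip{N_i}{Q_j'}\in\cO_1$, the second term is $O(\varepsilon_*^{1/3+9/10})=o(\varepsilon_*)$. By \eqref{eq:strict3}, the right side is negative.
\item Let $i=j$. The first term vanishes by \eqref{eq:zero}, which settles the case $h=0$. If $h\ne0$, then $|h|\ge D_3(\mu)\ge\varepsilon_*^2$, because $\ell$ and $\tilde\ell$ are distinct terms of $(\ell_k)$. By Lemma~\ref{lem:tangent}, $\ip{N_i(\ell)}{Q_i'(\ell)}=o(\varepsilon_*^2)$. So the second term is $o(h^2)$, and the right side of \eqref{eq:taylor} is again negative.\qedhere
\end{enumerate}
\end{proof}

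\begin{theorem}\label{thm:subspace}
There are a proper cone $K\subseteq\R^6$, a four-dimensional subspace $U$ with $U\cap\inte K\ne\varnothing$, and a CRM sequence for $(K,U)$ whose cluster set is a circle in $K\cap U$. In particular, arbitrarily close to each point of this circle there are starting points from which CRM does not converge.
\end{theorem}

\begin{proof}
Let $e=(0,0,0,1)\in U$, take $\ell_0$ large, and define
\[K\coloneqq\{x\mid\|x\|\le2\ip{e}{x}\}\cap\bigcap_{k\ge0}\ \bigcap_{i=0}^2\{x\mid\ip{N_i(\ell_k)}{x}\le0\}.\]
The vectors $N_i(\ell)$ are bounded, and $\ip{N_i(\ell)}{e}\to-\alpha_i/\sqrt2<0$. So $e\in\inte K$, and $K$ is proper. Since $Q_i-c\to0$, $\|c\|=1$ and $\ip{e}{c}=1/\sqrt2$, Lemma~\ref{lem:position} shows that every $Q_i(\ell_k)$ lies in $K$.

Evaluate all functions at $\ell_k$. We have $X_i-Q_i=\frac\varepsilon2N_i$, so \eqref{eq:proj} and \eqref{eq:zero} give $P_K(X_i)=Q_i$ and $R_K(X_i)=Y_i$. By Lemma~\ref{lem:inverse},
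\[C_T(X_i(\ell_k))=\lambda_i(\ell_k)X_{i+1}(\ell_k)\qquad(i=0,1,2),\]
and $X_3(\ell_k)=X_0(\ell_{k+1})$ by \eqref{eq:X}. Start at $x_0=X_0(\ell_0)$. By homogeneity, $x_{3k+i}$ equals $X_i(\ell_k)$ times the product of the preceding factors $\lambda$. These factors are positive, and by \eqref{eq:lambda} and \eqref{eq:sum} their product converges to some $\Lambda>0$. Hence $x_{3k+i}-\Lambda c(\ell_k)\to0$. Since $\ell_k\to\infty$ and $\ell_{k+1}-\ell_k\to0$, the cluster set is the circle
\[\Big\{\tfrac\Lambda{\sqrt2}(\cos\phi,\sin\phi,0,1,0,0)\ \Big|\ \phi\in\R\Big\}.\]
For the last claim, restart the sequence at any of its terms.
\end{proof}

The codimension two in Theorem~\ref{thm:subspace} cannot be lowered. Indeed, let $U$ be a hyperplane through the origin. If $R_K(x_k)\notin U$ for some $k$, then $v_k$ is a nonzero normal to $U$, so $x_{k+1}\in U$ by Lemma~\ref{lem:formula}, and \cite[Theorem 1]{BCS2021} gives convergence. Otherwise $x_1=P_K(x_0)\in K$ and $x_1=R_K(x_1)\in U$, so the method terminates. By Theorem~\ref{thm:R3}, the ambient dimension must be at least four. We do not know whether a cone and a subspace can produce nonconvergence in $\R^4$ or $\R^5$.

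\end{document}
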